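\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Event-Triggered Discrete-Time Extremum Seeking: Counterexamples and a Short Proof of a\\ Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Rodrigues, Oliveira, Krsti\'c and Allg\"ower for event-triggered discrete-time extremum seeking on multivariable quadratic maps. The theorem is false as stated: for the non-average loop, both its convergence estimates and its inter-event bound fail at arbitrarily small step sizes. We give a short proof of a corrected theorem. The claims about the average loop are proved under the original assumptions. For the non-average loop, all the claims are recovered with the original overshoot constants and decay rate, provided that the demodulated output is averaged over one dither period before it is tested and held. This period must be sufficiently short and contain a whole number of samples. The proof is a single induction and uses no averaging theorem. Without the filter, the convergence estimates are recovered when the dither amplitudes are small and comparable, and the triggering threshold and the period are small relative to them.
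\end{abstract}

\begin{IEEEkeywords}
Extremum Seeking; Event-Triggered Control; Discrete-Time Systems; Lyapunov Methods; Moving-Average Filters.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{digital} controller may have to locate the best operating point of a poorly known process while sending few commands to it. Extremum seeking addresses the first requirement, and event-triggered control addresses the second.

Extremum seeking (ES) \cite{KW,GKN} adds a periodic dither to the input of a map and multiplies the output by a matching signal. The product is usually far from the gradient at any given instant. Its mean over a period is what carries the gradient information.

Event-triggered control \cite{Tab,EDK} holds the control value until the monitored signal differs from its last sample by a prescribed fraction of its size. This rule works well when the monitored signal vanishes at the target, since the sampling error then vanishes too.

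The two mechanisms conflict when the trigger monitors the demodulated output. That signal does not vanish at the optimizer, and the events select particular phases of the dither. The held signal can therefore have a different mean from the signal being sampled.

Rodrigues, Oliveira, Krsti\'c and Allg\"ower study this combination in discrete time, for scalar maps in \cite{scalar} and for multivariable maps in \cite{ROKA}. The main result \cite[Theorem~1]{ROKA} asserts exponential stability of an average loop, practical exponential convergence of the actual signals, and a gap of at least two steps between events. It cannot be proved at its stated strength, because its assertions about the actual loop are false. We prove the following instead.
\begin{itemize}
\item The assertions about the average loop hold globally under the original assumptions (Theorem~\ref{thm:main}(a)).
\item All the assertions hold for the actual signals, with the same constants, if a one-period moving average follows the demodulator (Theorem~\ref{thm:main}(b)). The dither must be periodic on the sampling grid, with a period that is short in terms of the amplitudes and the initial error.
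\item Without the filter the assertions fail, both for fixed dither frequencies and for frequencies that grow as the step size shrinks (Theorem~\ref{thm:counter}). The convergence estimates survive if the amplitudes are small and comparable, and the threshold and period are small relative to them (Theorem~\ref{thm:raw}).
\end{itemize}

The proof of Theorem~\ref{thm:main} rests on two observations. The Lyapunov inequality of \cite{ROKA} tolerates a larger relative error than the trigger produces, and the error of the moving average is also a relative error, small enough to fit in the gap. We thus need no trigonometric expansion, no difference equation for the gradient estimate, and no comparison between trajectories with different event times.

The ingredients have precedents. Lemma~\ref{lem:lyap} refines the computation in \cite{ROKA}, which follows \cite{Tab,EDK}. Moving-average gradient estimators were used in ES by Haring, van de Wouw and Ne\v{s}i\'c \cite{HWN}. Treating the motion of the state during one period as a delay is the idea of Zhu and Fridman \cite{ZF}, carried to discrete time in \cite{YF}, and our estimate of that motion is of Razumikhin type.

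The closest later works are \cite{SG1,SG2}, which also avoid averaging theorems. They point out that a purely relative trigger misbehaves where the demodulated signal crosses zero, add an offset to the trigger, and prove local practical stability by a small-gain argument. Those results are in continuous time, hold in a region of the order of the dither amplitude, and have a residual that depends on the trigger parameters. In Theorem~\ref{thm:main}(b), the region is any prescribed ball and the estimation error tends to zero.

\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\lambda_{\min}$, $\lambda_{\max}$ for the extreme eigenvalues of a symmetric matrix. A matrix is Schur if its eigenvalues lie in the open unit disk. The step size is $h>0$, and $\inf\emptyset=\infty$.

\section{Problem Formulation}

Let $H\in\mathbb{R}^{n\times n}$ be symmetric and definite, of either sign. The map to be optimized is
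\begin{equation}
y[k]=F(\theta[k]-\theta^*),\qquad F(v)=Q^*+\tfrac12v^\top Hv .
\end{equation}
Its input is $\theta[k]=\hat\theta[k]+S[k]$. The dither and demodulation vectors have entries
\begin{equation}
S_i[k]=a_i\sin(\omega_ihk),\qquad M_i[k]=\frac{2}{a_i}\sin(\omega_ihk),
\end{equation}
with $a_i\ne0$. Put $a=(\sum_ia_i^2)^{1/2}$ and $m=2(\sum_ia_i^{-2})^{1/2}$, so that $\|S[k]\|\le a$, $\|M[k]\|\le m$ and $ma\ge2$. The estimation error and the true gradient at the estimate are
\[
x[k]=\hat\theta[k]-\theta^*,\qquad G[k]=Hx[k].
\]
Since $S[0]=0$, we have $x[0]=\theta[0]-\theta^*$.

\subsection{Event-Triggering Mechanism}

Fix a diagonal gain $K$ and parameters $\sigma\in(0,1)$, $\alpha>0$. The relative threshold is $\mu=\sqrt\sigma/\alpha$.

\begin{definition}[Event-Triggered Loop]\label{def:loop}
The loop driven by a gradient signal $g$ has event times $k_0=0$ and
\begin{equation}\label{eq:trigger}
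k_{l+1}=\inf\{k>k_l:\ \|g[k_l]-g[k]\|>\mu\|g[k]\|\}.
\end{equation}
With the held value $\zeta[k]=g[k_l]$ for $k_l\le k<k_{l+1}$, it evolves by
\begin{equation}\label{eq:loop}
x[k+1]=x[k]-hK\zeta[k],\qquad k\ge0 .
\end{equation}
\end{definition}

Whether or not $k$ is an event time,
\begin{equation}\label{eq:hold}
\|\zeta[k]-g[k]\|\le\mu\|g[k]\| .
\end{equation}
The scheme of \cite[Definition~2]{ROKA} is the \emph{unfiltered loop}, in which $g[k]=M[k]y[k]$.

\subsection{Average Closed-Loop System}

The \emph{average loop} of \cite[(44)--(47) and Definition~3]{ROKA} is obtained by taking $g=G$. Write $B=hHK$ and $A=I-B$. The design condition of \cite{ROKA} is the following.

\begin{assumption}\label{as:lyap}
The matrix $A$ is Schur, and $P,Q$ are symmetric positive definite matrices with $A^\top PA-P=-Q$.\footnote{This is the equation used in \cite[(57)]{ROKA}, whereas \cite[(48)]{ROKA} is printed with $A$ and $A^\top$ exchanged. For small $h$, the printed assumption is a special case of ours. Indeed, \cite[(49)]{ROKA} requires every $Q>0$ to be the image of a symmetric matrix under $X\mapsto X-A^\top XA^\top$. Counting dimensions, this map preserves symmetry, and $X=I$ shows that $A^2$ is symmetric. For small $h$, $A$ is diagonalizable with positive eigenvalues, so it is a polynomial in $A^2$. Hence $A=A^\top$.} Moreover,
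\begin{equation}\label{eq:alpha}
\alpha>\sqrt{4b^2+2qc}\,/\,q ,
\end{equation}
where $q=\lambda_{\min}(Q)$, $b=\|A^\top PB\|$ and $c=\|B^\top PB\|$.
\end{assumption}

Set $V(v)=v^\top Pv$, $\kappa=\|H\|\|H^{-1}\|$, and
\[
C=\kappa\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad
\rho=1-\frac{q}{\lambda_{\max}(P)}\,\frac{1-\sigma}{2}.
\]
Since $P\ge Q$, we have $\rho\in(0,1)$. In this notation, \cite[Theorem~1]{ROKA} assumes a nonresonance condition on the $\omega_i$ and asserts, for small $h$, that the average loop is locally exponentially stable, that $k_{l+1}-k_l\ge2$, and that the unfiltered loop satisfies
\begin{align}
\|\theta[k]-\theta^*\|&\le C\rho^{k/2}\|\theta[0]-\theta^*\|+\mathcal{O}(a+h),\label{eq:claim1}\\
|y[k]-Q^*|&\le2\kappa C^2\rho^k|y[0]-Q^*|+\mathcal{O}(a^2+h^2).\label{eq:claim2}
\end{align}

\subsection{Filtered Gradient Estimate}

\begin{assumption}\label{as:dither}
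There are an integer $N$ and distinct integers $0<p_i<N/2$ such that $\omega_ih=2\pi p_i/N$ for all $i$.
\end{assumption}

The dither then repeats after $N$ samples, that is, after time $T=Nh$. The \emph{filtered loop} is driven by
\begin{equation}\label{eq:filter}
g[k]=\frac1N\sum_{j=k-N+1}^{k}M[j]y[j],
\end{equation}
which uses measured outputs only. The window is filled before adaptation starts, so $x[j]=x[0]$ for $-N<j<0$.

For every fixed $v\in\mathbb{R}^n$ and every $k$,
\begin{equation}\label{eq:exact}
\frac1N\sum_{j=k-N+1}^{k}M[j]F(v+S[j])=Hv .
\end{equation}
To see this, write $F(v+S)=\big(F(v)+\frac12S^\top HS\big)+S^\top Hv$. The first part, multiplied by $M[j]$, is odd and $N$-periodic in $j$, so it sums to zero. The second part gives $Hv$, because $M[j]S^\top[j]$ has mean $I$ by orthogonality of the discrete sines.

\section{Stability Analysis}

Theorem~\ref{thm:main} covers the average and filtered loops together. It uses the margin
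\begin{equation}\label{eq:eps}
\varepsilon=\min\Big\{\frac{(1-\sqrt\sigma)^2}{4\alpha},\ \frac{\mu}{8}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lyap}, consider either
\begin{enumerate}
\item[(a)] the average loop, with any $x[0]$; or
\item[(b)] the filtered loop under Assumption~\ref{as:dither}, with $\|x[0]\|\le r$ and
\begin{equation}\label{eq:small}
4Tm\|K\|\|H\|(Cr+a)\le\varepsilon .
\end{equation}
\end{enumerate}
Then, for all $k\ge0$,
\begin{align}
\|x[k]\|&\le C\rho^{k/2}\|x[0]\|,\label{eq:x}\\
\|\theta[k]-\theta^*\|&\le C\rho^{k/2}\|\theta[0]-\theta^*\|+a,\label{eq:theta}\\
|y[k]-Q^*|&\le2\kappa C^2\rho^k|y[0]-Q^*|+\|H\|a^2,\label{eq:y}
\end{align}
and consecutive events satisfy
\begin{equation}\label{eq:dwell}
k_{l+1}-k_l>\frac{\mu}{4h\|HK\|}.
\end{equation}
In particular, $k_{l+1}-k_l\ge2$ whenever $4h\|HK\|\le\mu$, which always holds in case (b).
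\end{theorem}

We first show that the rate $\rho$ tolerates the relative error $(1+\sigma)/(2\alpha)$, which exceeds the threshold $\mu$.

\begin{lemma}\label{lem:lyap}
Under Assumption~\ref{as:lyap}, $\alpha>1$, and $V(Av-Be)\le\rho V(v)$ whenever $\|e\|\le\frac{1+\sigma}{2\alpha}\|v\|$.
\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality and \eqref{eq:alpha} give
\[
\frac{2b}{\alpha}+\frac{c}{\alpha^2}\le\frac q2+\frac{2b^2}{q\alpha^2}+\frac{c}{\alpha^2}<q .
\]
Expanding $Q=(A+B)^\top P(A+B)-A^\top PA$ gives $q\le2b+c$, so $\alpha>1$. With $\nu=(1+\sigma)/2<1$,
\begin{align*}
V(Av-Be)-V(v)&\le\Big(-q+\frac{2b\nu}{\alpha}+\frac{c\nu^2}{\alpha^2}\Big)\|v\|^2\\
&\le-(1-\nu)q\|v\|^2\le(\rho-1)V(v).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat convergence first and the spacing of events second. Lemma~\ref{lem:lyap} gives $\mu<1$. In case (b), \eqref{eq:small} and $ma\ge2$ give
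\begin{equation}\label{eq:Tsmall}
8T\|K\|\|H\|\le\varepsilon\le\mu/8 .
\end{equation}

\medskip\noindent\underline{\it A. Exponential Convergence}\medskip

We claim that, for all $k\ge0$,
\begin{equation}\label{eq:rel}
\|g[k]-G[k]\|\le\varepsilon\|G[k]\| .
\end{equation}
At any index where \eqref{eq:rel} holds, \eqref{eq:hold} and \eqref{eq:eps} yield
\[
\|\zeta[k]-G[k]\|\le(\mu+2\varepsilon)\|G[k]\|\le\frac{1+\sigma}{2\alpha}\|G[k]\| .
\]
Since $G[k+1]=AG[k]-B(\zeta[k]-G[k])$, Lemma~\ref{lem:lyap} then gives
\begin{equation}\label{eq:step}
V(G[k+1])\le\rho V(G[k]),\qquad\|\zeta[k]\|\le2\|G[k]\| .
\end{equation}
Thus, if \eqref{eq:rel} holds at all indices before $k$, then $V(G[j])\le\rho^jV(G[0])$ for $0\le j\le k$. As $x=H^{-1}G$, this proves \eqref{eq:x} up to and including $k$.

In case (a), \eqref{eq:rel} is trivial. In case (b), let $k\ge0$ and assume \eqref{eq:rel} at the indices $0\le j<k$. Then $\|x[j]\|\le Cr$ throughout the window $k-N<j\le k$. Let $\Delta$ be the maximum of $\|x[j]-x[k]\|$ over this window. By \eqref{eq:step}, each step of $x$ inside the window has length at most $2h\|K\|(\|G[k]\|+\|H\|\Delta)$; steps before time $0$ have length zero. Adding the steps and using \eqref{eq:Tsmall},
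\[
\Delta\le2T\|K\|\|G[k]\|+\tfrac12\Delta,\quad\text{so}\quad\Delta\le4T\|K\|\|G[k]\| .
\]
Now subtract \eqref{eq:exact}, with $v=x[k]$, from \eqref{eq:filter}. On the ball of radius $Cr+a$, the function $F$ has Lipschitz constant $\|H\|(Cr+a)$. Hence, by \eqref{eq:small},
\[
\|g[k]-G[k]\|\le m\|H\|(Cr+a)\Delta\le\varepsilon\|G[k]\| .
\]
This closes the induction, so \eqref{eq:rel} and \eqref{eq:x} hold for all $k$.

Inequality \eqref{eq:theta} follows from $\theta-\theta^*=x+S$. For \eqref{eq:y}, combine \eqref{eq:x} with
\begin{align*}
|y[k]-Q^*|&\le\|H\|(\|x[k]\|^2+a^2),\\
\|x[0]\|^2&\le2\|H^{-1}\|\,|y[0]-Q^*| ,
\end{align*}
where the second line uses that $H$ is definite.

\medskip\noindent\underline{\it B. Separation of Events}\medskip

Let $k=k_{l+1}$ be finite, and put $E=\|g[k_l]-g[k]\|$ and $\tau=(k-k_l)h\|HK\|$. By \eqref{eq:trigger}, $\|g[k]\|<E/\mu$, and therefore $\|g[k_l]\|<2E/\mu$. The control is constant between the two events, so $\|G[k_l]-G[k]\|\le\tau\|g[k_l]\|$. Also, \eqref{eq:rel} gives $\|g-G\|\le\frac{\varepsilon}{1-\varepsilon}\|g\|\le\frac\mu7\|g\|$ at every index. Thus
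\[
E\le\Big(\tau+\frac\mu7\Big)\|g[k_l]\|+\frac\mu7\|g[k]\|<\Big(\frac{2\tau}{\mu}+\frac37\Big)E .
\]
Hence $\tau>2\mu/7>\mu/4$, which is \eqref{eq:dwell}. The final assertion follows from \eqref{eq:Tsmall}.
\end{proof}

\begin{remark}[Small step sizes]\label{rem:h}
Fix $H$, $K$ and $Q$. The matrix $X=hP$ solves
\[
(HK)^\top X+XHK-h(HK)^\top XHK=Q .
\]
If $A$ is Schur for some $h>0$, then $-HK$ is Hurwitz. This linear system is then nonsingular at $h=0$, where its solution is positive definite. Consequently $hP$, $C$ and the right-hand side of \eqref{eq:alpha} have finite limits as $h\to0$. One value of $\alpha$ therefore serves for all small $h$. For any $r$, any amplitudes and any fixed $N$, condition \eqref{eq:small} then holds for all sufficiently small $h$.
\end{remark}

\section{Counterexamples}

We now show that a correction is necessary. Take
\begin{equation}\label{eq:data}
H=K=Q=I,\quad Q^*=1,\quad\sigma=\tfrac9{16},\quad\alpha=\tfrac32 ,
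\end{equation}
so that $\mu=1/2$ and $y\ge1$. For $0<h\le1$, we have $P=I/(h(2-h))$, $C=q=1$, and
\[
4b^2+2qc=1+\frac{h^2}{(2-h)^2}\le2<\alpha^2 .
\]
Thus Assumption~\ref{as:lyap} holds.

\begin{theorem}\label{thm:counter}
Consider the unfiltered loop with data \eqref{eq:data} and fixed positive amplitudes, in either of the following settings:
\begin{enumerate}
\item[(i)] $n$ is arbitrary, the $\omega_i>0$ are fixed with maximum $\bar\omega$, and $a\le\min\{1,1/(13n\bar\omega)\}$;
\item[(ii)] $n=1$, $\omega_1=2\pi/(5h)$, and $a\le1/50$.
\end{enumerate}
For every $D>0$ and all sufficiently small $h$, every trajectory has $k_1-k_0=1$ and $\sup_k\|x[k]\|>D$.
\end{theorem}

\begin{proof}
We have $g[0]=0$ and, for small $h$, $g[1]\ne0$. Since $\mu<1$, \eqref{eq:trigger} gives $k_1=1$.

Suppose that $\|x[k]\|\le D$ for all $k$. Then $g$ and $\zeta$ are bounded independently of $h$, so each step of $x$ has length $\mathcal{O}(h)$. The constants in this proof may depend on $D$ and the fixed data, but not on $h$ or the trajectory.

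\emph{Setting (i).} Put $w=-\sum_ix_i$. While $\bar\omega hk\le\pi$, the entries of $g[k]$ are nonnegative, and hence so are those of $\zeta[k]$. By \eqref{eq:hold},
\[
w[k+1]-w[k]\ge h\|\zeta[k]\|\ge\tfrac h2\|M[k]\|\,y[k].
\]
Moreover,
\[
y\ge1-\tfrac12a^2+\tfrac14\|x\|^2\ge\frac{1+w^2}{4n}.
\]
When $\pi/6\le\bar\omega hk\le5\pi/6$, we have $\|M[k]\|\ge1/a$, so Taylor's formula gives
\[
\arctan w[k+1]-\arctan w[k]\ge\frac{h}{8na}-\mathcal{O}(h^2).
\]
There are $2\pi/(3\bar\omega h)+\mathcal{O}(1)$ such indices, and they are consecutive. Over them, $\arctan w$ increases by at least $13\pi/12-\mathcal{O}(h)$. This is impossible for small $h$, since the range of $\arctan$ has length $\pi$.

\emph{Setting (ii).} In each period the sine takes the values $0,s_1,s_2,-s_2,-s_1$, where $s_1=0.9510\ldots$ and $s_2=0.5877\ldots$. Let $y_0,\dots,y_4$ be the corresponding outputs. The function $\log(1+v^2/2)$ is $1$-Lipschitz, and $\theta$ varies by at most $2a+\mathcal{O}(h)$ in a period. Hence $y_i/y_j\le1.05$ for all $i,j$ when $h$ is small.

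At phase $0$, $g=0$, so $\zeta=0$ by \eqref{eq:hold}. Phase $1$ is therefore an event. Phase $2$ is an event because $s_1y_1/(s_2y_2)>3/2$. Phase $3$ is an event because $g$ changes sign. Phase $4$ is not an event, because $1/2<s_2y_3/(s_1y_4)<1$. The five held values thus add up to
\[
\frac2a(s_1y_1+s_2y_2-2s_2y_3)\ge\frac{2y_3}{a}\Big(\frac{s_1+s_2}{1.05}-2s_2\Big)\ge\frac1{2a}.
\]
So $x$ decreases by at least $h/(2a)$ in every period, contradicting boundedness.
\end{proof}

For any fixed initial condition, including $\theta[0]=\theta^*$, the right-hand sides of \eqref{eq:claim1} and \eqref{eq:claim2} stay bounded as $h\to0$. Theorem~\ref{thm:counter} therefore refutes both estimates, even if the constants in $\mathcal{O}(\cdot)$ may depend on the amplitudes. Setting (i) admits any nonresonant frequencies. Setting (ii) shows that a fast dither alone does not help. It satisfies Assumption~\ref{as:dither} with $N=5$, so for small $h$ the same loop converges once the filter is inserted.

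The step that fails in \cite{ROKA} is Theorem~4 of its appendix, according to which $M[k]y[k]$ stays within $\mathcal{O}(h)$ of the gradient of the average loop. For the data \eqref{eq:data} and $x[0]=0$, that gradient is identically zero, while $\|M[k]y[k]\|\ge\|M[k]\|$.

\begin{remark}
One might instead read \cite[Theorem~1]{ROKA} as sampling $M[k]y[k]$ at the event times of the average loop. Estimate \eqref{eq:claim1} fails under that reading too. Take \eqref{eq:data} with $n=1$, $\omega_1=1$ and any $x[0]\ne0$. For small $h$, those times are the multiples of $L=\lfloor1/(3h)\rfloor+1$, and
\[
|x[2L]-x[0]|=\frac2a\,hL\sin(hL)\,y[L]>\frac1{5a},
\]
which is unbounded as $a\to0$.
\end{remark}

\section{Conclusions}

The stability theorem of \cite{ROKA} is valid for the average loop and false for the unfiltered loop. With a one-period moving average and a sufficiently short dither period aligned with the sampling grid, all of its conclusions hold for the actual signals. The proof reduces to one relative-error estimate, which also gives exponential convergence of the estimate to the optimizer and a gap of order at least $1/h$ samples between events. Identity \eqref{eq:exact} relies on a quadratic map and exact measurements. Higher-order terms and noise would add an absolute error, for which a trigger with an offset, as in \cite{SG1,SG2}, is a natural candidate.

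\appendix[The Unfiltered Loop with a Small Threshold]

Estimates \eqref{eq:claim1} and \eqref{eq:claim2} can also be recovered by keeping the original scheme and restricting its parameters. This result is not needed for Theorem~\ref{thm:main}. Its proof uses the classical change of variables of averaging theory \cite{BFS}. The inter-event bound cannot be recovered in this way, since $k_1=1$ whenever $M[1]y[1]\ne0$.

\begin{theorem}\label{thm:raw}
Fix $H$, $K$, $Q$, $Q^*$ and constants $r,c_0>0$. There is $a_0>0$ such that the unfiltered loop satisfies \eqref{eq:claim1} and \eqref{eq:claim2} whenever Assumptions~\ref{as:lyap} and~\ref{as:dither} hold, $\|x[0]\|\le r$, and
\[
a\le a_0,\qquad ma\le c_0,\qquad\mu\le a^2,\qquad T\le a^3 .
\]
The number $a_0$ and the constants in $\mathcal{O}(\cdot)$ depend only on the fixed data.
\end{theorem}

\begin{proof}
Put $\rho_0=1-q/\lambda_{\max}(P)\le\rho$. Since $V(Av)\le\rho_0V(v)$ and $I-hKH=H^{-1}AH$, we have $\|(I-hKH)^k\|\le C\rho_0^{k/2}$. As $h\le a_0^3$ is small, Remark~\ref{rem:h} bounds $C$ by a constant $C_0$ and gives
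\[
h\sum_{k\ge0}\rho_0^{k/2}\le2\lambda_{\max}(hP)/q=\mathcal{O}(1).
\]
Let $R=C_0r+1$ and
\[
\Psi_k(v)=h\sum_{j=0}^{k-1}\big(M[j]F(v+S[j])-Hv\big).
\]
By \eqref{eq:exact}, complete periods contribute nothing to this sum. On the ball $\|v\|\le R+1$, both $\Psi_k$ and its Lipschitz constant are therefore $\mathcal{O}(T/a)=\mathcal{O}(a^2)$. The variable $z[k]=x[k]+K\Psi_k(x[k])$ satisfies $z[0]=x[0]$ and, by \eqref{eq:loop},
\begin{align*}
z[k+1]&=(I-hKH)z[k]+hKd[k],\\
d[k]&=HK\Psi_k(x[k])+g[k]-\zeta[k]\\
&\quad+h^{-1}\big(\Psi_{k+1}(x[k+1])-\Psi_{k+1}(x[k])\big).
\end{align*}

Assume that $\|x[j]\|\le R$ for $0\le j\le k$. For these $j$, we have $g[j]=\mathcal{O}(1/a)$, and \eqref{eq:hold} gives $g[j]-\zeta[j]=\mathcal{O}(a)$. Also $\|x[j+1]-x[j]\|=\mathcal{O}(h/a)$, which is at most $1$ for small $a_0$. Hence $d[j]=\mathcal{O}(a)$. Summing the recursion for $z$ and returning to $x$,
\[
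\|x[k+1]\|\le C\rho^{(k+1)/2}\|x[0]\|+\mathcal{O}(a),
\]
with a constant independent of $k$. The right-hand side is at most $R$ for small $a_0$, so the bound holds for all $k$ by induction. The estimates for $\theta$ and $y$ follow as at the end of Part~A of the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
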